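Claude

*Autonomous unpublished manuscript*

*Research Note*

# On Realizing Conditional Probability Tables by a Convergent Causal Dynamics in Graphs with Feedback

## Abstract

Neal (2000) showed that uniqueness of the solution does not make $d$-separation valid in discrete networks with feedback, but that a convergent causal dynamics does. I determine which conditional probability tables such networks can have, when each state may be split into finitely many equally likely copies. For positive rational tables, the only requirement is that the product of the tables sum to one over each strongly connected component, for all values of its parents. If this holds for every strongly connected set of nodes, a single network converges under every intervention, with an updating order that may depend on the intervention. For arbitrary real tables, I give exact conditions for a strongly connected set to be uniquely solvable, and for suitably ordered sequential updates to converge on it. Irrational entries bring an additional, arithmetic obstruction.

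---

An acyclic causal network can be specified in two ways. One can give a table of conditional probabilities for each variable given its parents, or one can give an equation expressing each variable in terms of its parents and an independent random disturbance. Any collection of tables arises from some such equations (Druzdzel and Simon, 1993), and the joint distribution is the product of the tables.

For discrete networks with directed cycles, Pearl and Dechter (1996) took the equations as basic, and required that they have exactly one solution for all values of the disturbances. Neal (2000) showed that $d$-separation can fail under this requirement. He also reported a remedy suggested by Pearl, which I will call the *dynamical condition*: some scheme for updating the variables by their equations must lead to the unique solution, for all disturbances and from all initial values. Neal observed that having to check this condition counts against cyclic networks. Tables no longer come with any guarantee that a well-behaved causal system lies behind them.

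Later work has mainly derived consequences of such conditions. Forré and Mooij (2017) showed that, for discrete variables, unique solvability of every ancestral subsystem gives factorization and $d$-separation. Bongers et al. (2021) studied models that are uniquely solvable under all interventions. Poole and Crowley (2013) found that discrete cyclic equations severely constrain their disturbances, and turned to a Markov chain semantics. Schmidt and Murphy (2009) started from a normalized product, but generated it by Gibbs sampling, in which variables also respond to their children. Richardson, Peters and Halpern (2024) asked which distributions are compatible with independent mechanisms, without requiring uniqueness. The closest work is that of Ferradini, Gitton and Vilasini (2025). They showed that a finite model factorizes into its tables exactly when its *average* number of solutions is one, and that this is strictly weaker than uniqueness.

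I prove here a converse to these results. For rational tables, having one solution on average in a strongly connected set can be turned into having one solution always. If the tables are also positive, sequential updating can be made to find that solution. The graph is unchanged, and the disturbances stay independent. The only price is a splitting of states, which adds independent uniform noise to each variable.

To state this precisely, fix a finite directed graph with no arrow from a node to itself. A *network* consists of variables $X_v$ with finitely many values, and equations $X_v=f_v(X_{\mathrm{pa}(v)},U_v)$. The $U_v$ are independent, and each takes finitely many values, all with positive probability. The *table* for $v$ is

$$k_v(x_v\mid x_{\mathrm{pa}(v)})=\Pr\big(f_v(x_{\mathrm{pa}(v)},U_v)=x_v\big).$$

A *loop* is a set $L$ of two or more nodes that induces a strongly connected subgraph. A *context* for $L$ is an assignment, $b$, to the variables outside $L$. In this context, the *weight* of $x_L$ is $\prod_{v\in L}k_v(x_v\mid x_{\mathrm{pa}(v)})$, which is the probability that $x_L$ solves the equations for $L$. The total weight,

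$$N_L(b)=\sum_{x_L}\ \prod_{v\in L}k_v(x_v\mid x_{\mathrm{pa}(v)}),$$

is therefore the expected number of solutions. I say that $L$ is *uniquely solvable* in $b$ if there is exactly one solution for every value of the disturbances.

For each loop, fix an ordering of its nodes that is *admissible*, meaning that the loop contains a cycle $v_1\to\cdots\to v_p\to v_1$ whose nodes occur in the order $v_1,\ldots,v_p$. Every loop has such an ordering. A *sweep* updates each variable of the loop once, in this order. I say that $L$ is *convergent* in $b$ if it is uniquely solvable and repeated sweeps reach the solution, for all disturbances and from all initial values.

A network on the same graph *realizes* the tables $k_v$ if its variables are pairs $(X_v,W_v)$, with $W_v$ in a finite set $\mathcal W_v$, and its tables are

$$\tilde k_v\big(x_v,w_v\mid x_{\mathrm{pa}(v)},w_{\mathrm{pa}(v)}\big)=k_v(x_v\mid x_{\mathrm{pa}(v)})\,/\,|\mathcal W_v|.$$

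For a context $\tilde b$ of this network, I write $b$ for its $X$ part. If the network has a unique solution, the distribution of that solution is the product of the $\tilde k_v$. The $X_v$ then have distribution $\prod_v k_v$, and the $W_v$ are uniform and independent of each other and of $X$. Thus the $W_v$ are not latent causes, whose observation would reveal more about $X$. They split each state into copies, as Neal did for another purpose in his footnote 1.

Two properties of the tables will matter.

1) Regard $k_v$ as a vector, and let $H_v$ be the smallest affine subspace defined by rational equations that contains it. The tables are *balanced* on $L$ in $b$ if $N_L(b)=1$ whenever each $k_v$ is replaced by any member of $H_v$. For rational tables, this just says that $N_L(b)=1$.

2) The tables are *accessible* on $L$ in $b$ if every state of positive weight can be reached from every state by one or more sweeps, with each variable changing to any value that its table gives positive probability. Positive tables are always accessible.

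**Theorem.** *For any graph, any tables on finite sets, and any admissible orderings, there is a network realizing the tables in which, for every loop $L$ and every context $\tilde b$,*

*(a) $L$ is uniquely solvable in $\tilde b$ if and only if the tables are balanced on $L$ in $b$;*

*(b) $L$ is convergent in $\tilde b$ if and only if the tables are balanced and accessible on $L$ in $b$.*

*The "only if" statements hold in every network that realizes the tables.*

In the corollary below, an intervention holds the pairs $(X_v,W_v)$ at some nodes fixed, and a *component* is a maximal loop.

**Corollary.** *Suppose the tables are positive.*

*(i) If they are rational, they are realized by a network satisfying the dynamical condition if and only if $N_S(b)=1$ for every component $S$ and context $b$.*

*(ii) If they are rational and $N_L(b)=1$ for every loop and context, they are realized by one network that satisfies the dynamical condition under every intervention. The distribution of $X$ under an intervention is the product of the remaining tables.*

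*(iii) If they are the tables of a network whose components are uniquely solvable in every context, they are realized by a network satisfying the dynamical condition.*

To derive this, take the network of the theorem. Update the components of the free nodes, and the free nodes on no cycle, in topological order, using the chosen ordering within each component. Each settles after those upstream of it have settled. This gives (ii) and sufficiency in (i). It also gives (iii), since a network realizes its own tables, which are therefore balanced on its components.

For necessity in (i), note that updates never alter a solution of the equations for an ancestral set. Under the dynamical condition, each ancestral set therefore has exactly one solution. Apply this to $S$ together with its ancestors. By positivity, any assignment to the ancestors outside $S$ solves their equations for some value of their disturbances. Hence $S$ is uniquely solvable in every context, and $N_S(b)=1$.

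Neal's counterexample fails this test, since its upstream cycle always has two solutions. Two further examples show what the splitting does. Both use the graph $1\rightleftarrows2$ with ternary variables, so that the tables are $3\times3$ matrices and $N=\mathrm{tr}(k_1k_2)$. Let $Q$ have all entries $1/3$.

First, let $k_1=0.9I+0.1Q$ and $k_2=0.9\Sigma+0.1Q$, where $\Sigma$ exchanges two of the three values. Then $N=1$. In any network with these tables, however, $f_1$ is the identity with probability at least $0.8$, and $f_2$ is the exchange with probability at least $0.8$. When both happen, the two exchanged values chase each other for ever. By the corollary, splitting removes all such oscillation.

Second, let $\Pi$ and $\Pi'$ be the orthogonal projections onto $(1,-1,0)$ and $(1,1,-2)$, and for $0<\theta<0.15$ put

$$k_1=Q+\theta\,\Pi+\tfrac1{10}\Pi',\qquad k_2=Q+\theta\,\Pi-10\theta^2\,\Pi'.$$

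These tables are positive, and $N=1+\theta^2-\theta^2=1$. They have a convergent realization for every rational $\theta$. For $\theta=\sqrt2/10$ they have no uniquely solvable realization, since $H_1$ then contains $Q+\Pi'/10$, which gives $N=1-\theta^2$. For fixed sizes of the $\mathcal W_v$ there are only finitely many possible families of functions, so the tables with a uniquely solvable realization form a closed set. The number of copies needed therefore tends to infinity as a rational $\theta$ approaches $\sqrt2/10$.

I now prove the theorem, beginning with the "only if" statements. Suppose $L$ is uniquely solvable in $\tilde b$ in some realization. Each value of the disturbance at $v$ defines a table of zeros and ones. These tables span a rational affine subspace, $\tilde H_v$, which contains $\tilde k_v$. The total weight is affine in each table, and equals one for every choice of these zero-one tables, so it equals one on $\prod_{v\in L}\tilde H_v$. The vectors $h$ for which the split table $h/|\mathcal W_v|$ lies in $\tilde H_v$ form a rational affine subspace containing $k_v$, and hence containing $H_v$. Splitting does not change total weights, so the tables are balanced.

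Suppose that $L$ is also convergent. A state $x_L$ of positive weight, with any $w_L$, is the solution for some value of the disturbances. Sweeps with those disturbances lead to it from every state, by updates of positive probability. So the tables are accessible.

For the other direction, assume for now that the tables are rational. They are then the tables of a network with uniform disturbances. I will modify this network repeatedly. At each stage, write $y_v$ for its variables and $e_v$ for its disturbances. A *refinement* of it is a network with uniform disturbances that realizes its tables. A refinement of a refinement is a refinement, and refinement changes neither $N_L$ nor accessibility.

Refinements will be built by adding components, called *registers*, to the variables. When a node is updated, it computes its components in a fixed internal order. It uses its parents' values, its own disturbances, and the components already computed in this update, but never its own old value. The old component is computed as $y_v=f_v(y_{\mathrm{pa}(v)},e_v)$, where $e_v$ is now a computed quantity. I will always follow this rule:

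> **Masking rule.** Each register, and $e_v$, is computed using a uniform disturbance of its own, in such a way that it is uniform given the parents' values and all disturbances used earlier in the update.

For fixed parent values, $e_v$ and the new registers are then independent and uniform, so the result is a refinement. Every new disturbance below is uniform, and independent of all the others.

The difficulty is that a node must act on information about the whole loop, although everything it receives looks like noise. The first tool is due to Maurer and Rhodes (1965), and underlies the theorem of Barrington (1989).

**Lemma 1.** *Let $\Gamma$ be a finite non-abelian simple group. Every function from a finite product $D_1\times\cdots\times D_n$ to $\Gamma$ is a pointwise product of functions that each depend on only one argument.*

*Proof.* Such products form a group. Fix a point $d^*$. For a non-empty set $I$ of coordinates, let $h_{I,\gamma}$ equal $\gamma$ where $d_I=d_I^*$, and equal $1$ elsewhere. These functions are in the group when $|I|=1$. The commutator of $h_{I,\gamma}$ and $h_{\{i\},\gamma'}$ is $h_{I\cup\{i\},[\gamma,\gamma']}$, and commutators generate $\Gamma$. By induction, the group contains every function that differs from $1$ only at $d^*$. As $d^*$ varies, these generate all functions. ∎

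Say that a refinement *spares* a loop $L'$ if unique solvability of $L'$ in $b$ implies unique solvability in $\tilde b$, and likewise for convergence. The next lemma converts one solution on average into one solution always. The way it masks a product of group elements is that of Kilian (1988).

**Lemma 2.** *For any network with uniform disturbances and any loop $L$, there is a refinement in which $L$ is uniquely solvable in $\tilde b$ whenever $N_L(b)=1$. It spares every loop that does not contain $L$.*

*Proof.* Let $\Gamma$ be a simple non-abelian alternating group whose order is divisible by the number of values of each disturbance. We may then take $e_v$ to be uniform on $\Gamma$ for $v\in L$. Let $F_b$ be the set of pairs $(y_L,e_L)$ that satisfy the equations for $L$ in context $b$. It has $|\Gamma|^{|L|}N_L(b)$ elements. Whenever $N_L(b)=1$, choose a bijection from $F_b$ to $\Gamma^L$, using the same one for contexts that agree on the parents of $L$. Extend these bijections arbitrarily to a function $\beta=(\beta_v)_{v\in L}$ of $y_L$, $e_L$ and the outside parents of $L$.

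Give each $v\in L$ a register $t_v\in\Gamma$ and a disturbance $s_v\in\Gamma$, and put $e_v=s_vt_v$. Let $d_v=(y_v,y_{\mathrm{pa}(v)},e_v,t_v)$ be the data available at $v$. For each $v$, the quantity $\beta_vt_v^{-1}$ is a function of $(d_u)_{u\in L}$. By Lemma 1,

$$\beta_vt_v^{-1}=\lambda_1\lambda_2\cdots\lambda_m,$$

where $\lambda_j$ is a function of the data at a single node, $u_j$. By inserting factors equal to $1$, we can arrange that $u_1\to\cdots\to u_m$ is a directed walk in $L$ ending at $v$. We can also arrange that this walk finishes with a stretch that visits every node of $L$, and on which every $\lambda_j$ is $1$.

Put a register $g_j\in\Gamma$ and a disturbance $r_j\in\Gamma$ at $u_j$, with the equation

$$g_j=\lambda_j^{-1}\,g_{j-1}\,r_j,$$

where $g_0=1$ and the last register, $g_m$, is $t_v$ itself. Each $v$ has its own walk, registers and disturbances. A node $u$ first computes $t_u$, which is possible because the last factor of its walk is $1$. It then computes $e_u$ and $y_u$, and then its other registers. This obeys the masking rule.

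Now fix all the disturbances, and let $R_v=r_1\cdots r_m$ be the product along the walk for $v$. In a solution, the intermediate registers are determined in succession by $y_L$ and $t_L$. Eliminating them leaves the equation

$$t_v=(\lambda_1\cdots\lambda_m)^{-1}R_v=t_v\,\beta_v^{-1}R_v,$$

which says that $\beta_v=R_v$. The map from $t_L$ to $e_L$ is a bijection. Solutions therefore correspond to the elements of $F_b$ that $\beta$ sends to $(R_v)_{v\in L}$. If $N_L(b)=1$, there is exactly one.

Finally, let $L'$ be a loop that does not contain $L$, and hold the nodes outside $L'$ fixed. The final stretch of each walk passes through a fixed node. For $v\in L\cap L'$, the values of $t_v$ and $e_v$ are therefore determined by the context and the disturbances alone. This is true in every solution, and also after finitely many sweeps. The $y_v$ then obey the old equations with constant disturbances. Once they are determined, the remaining registers follow one after another along the walks. So $L'$ is spared. ∎

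The solution produced by Lemma 2 need not attract anything. To make it do so, I add a controller that perturbs the disturbances until it sees the system stop moving. Since the tables cannot change, there can be no special states that signal "still searching". The controller's state will instead be hidden by a random relabelling.

**Lemma 3.** *For any network with uniform disturbances and any loop $L$, there is a refinement with the following properties. If $L$ was uniquely solvable in $b$, it is uniquely solvable in $\tilde b$. If the tables were also accessible on $L$ in $b$, it is convergent in $\tilde b$. Every loop that does not contain $L$ is spared.*

*Proof.* Identify the sets of values of $y_v$ and $e_v$ with cyclic groups. Let $O$ and $E$ be the groups of values of $y_L$ and $e_L$. Let $v_1\to\cdots\to v_p\to v_1$ be the cycle that makes the ordering of $L$ admissible. Time, $\tau$, counts sweeps.

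*Wires.* A wire carries a quantity along a directed walk in $L$, with one register for each visit to a node. The first register is the quantity plus a new disturbance, and each later register is the preceding one plus a new disturbance. Let $\delta$ be the number of arrows of the walk that go backwards in the ordering. With the disturbances fixed, the last register at time $\tau>\delta$ equals the quantity at time $\tau-\delta$ plus a constant.

For each $v\in L$, run an *observation wire* carrying $y_v$ from $v$ to $v_1$. The last registers of these wires make up a vector $o\in O$ at $v_1$.

Give $v_p$ a register $c$ in the set $C=E\times\{1,\ldots,M\}$, where $M$ will be chosen later. Call the $E$ part of a point of $C$ its *class*. For each $v\in L$, run a *command wire* from $v_p$ to $v$, through every node of $L$, carrying coordinate $v$ of the class of $c$. Let $e_v$ be the last register of this wire plus a new disturbance. Each command wire has delay at least one, since it goes from $v_p$ to the earlier node $v_1$. Let $\Delta$ bound all the delays, and put $D=2\Delta+1$.

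*Hiding a controller.* Suppose that $T:O\times C\to C$ has these properties for every $o$:

- **(T1)** The map $T(o,\cdot)$ has exactly one fixed point, which has class $0$ and is reached by iteration from every point.
- **(T2)** For each $a\in E$, there are exactly $M$ points $q$ for which the class of $T(o,q)$ minus the class of $q$ is $a$.

Let $\Omega$ be the group of permutations of $C$ of the form $(a,i)\mapsto(a+a_0,\pi_a(i))$, where $a_0\in E$ and each $\pi_a$ permutes $\{1,\ldots,M\}$. I claim that if $\pi$ is uniform on $\Omega$, then $\pi^{-1}T(o,\pi c)$ is uniform on $C$, for all $o$ and $c$.

Indeed, $\pi c$ is uniform, and $\pi$ preserves differences of classes. By (T1) and (T2), the point $\pi^{-1}T(o,\pi c)$ equals $c$ with probability $1/|C|$. It is another point in the class of $c$ with probability $(M-1)/|C|$, and it lies in each other class with probability $M/|C|$. Its distribution is invariant under the stabilizer of $c$ in $\Omega$, which is transitive on each of these sets. This proves the claim.

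Fix $c_0\in C$ and put $\phi(\pi)=\pi c_0$. This map also takes each value in $C$ equally often. Hence there is a permutation $\sigma_{o,c}$ of the set $\Omega$ such that

$$\phi(\sigma_{o,c}(\pi))=\pi^{-1}T(o,\pi c)\qquad\text{for all }\pi\in\Omega.$$

For $j<p$, give $v_j$ a register $g_j$ and a disturbance $r_j$, whose values are arbitrary permutations of the set $\Omega$. Give $v_p$ a disturbance $\omega\in\Omega$. The equations for these *memory registers* are

$$g_1=\sigma_{o,c}\circ r_1,\qquad g_j=g_{j-1}\circ r_j\quad(1<j<p),\qquad c=\phi(g_{p-1}(\omega)).$$

A node first computes those wire registers that do not begin a wire. It then computes $e_v$, $y_v$, the first register of its observation wire, and its memory register, if it has one. Node $v_p$ computes the first registers of the command wires last. This obeys the masking rule.

Fix the disturbances, and put $\pi=(r_1\circ\cdots\circ r_{p-1})(\omega)$ and $q=\pi c$. I call $q$ the controller's state, and its class, $a$, the command. Since the cycle is swept in order,

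$$q(\tau)=T\big(o(\tau),\,q(\tau-1)\big).$$

For $\tau>\Delta$, the wires give

$$e_v(\tau)=\alpha_v+a_v(\tau-\delta_v),\qquad o_v(\tau)=\gamma_v+y_v(\tau-\delta'_v),\tag{1}$$

where $1\le\delta_v\le\Delta$ and $0\le\delta'_v\le\Delta$, and the constants $\alpha$ and $\gamma$ depend only on the disturbances. The vector $y(\tau)$ comes from $y(\tau-1)$ by one sweep of the old network with disturbances $e(\tau)$. It remains to design $T$, which cannot depend on $b$, $\alpha$ or $\gamma$.

*A script.* Call $b$ *good* if, in the old network, $L$ is uniquely solvable and the tables are accessible in $b$. Write $y^*(b,\alpha)$ for the solution with disturbances $\alpha$. It has positive weight.

Suppose that we know a good $b$, the value of $\alpha$, and $y(\tau_0)$, and that the last $\Delta$ commands up to time $\tau_0$ were zero. Consider the state that $\Delta$ more sweeps with disturbances $\alpha$ would produce. By accessibility, some disturbances $e^1,\ldots,e^n$ for successive sweeps lead from that state to $y^*(b,\alpha)$. Define a block of $n+2\Delta+D$ commands, starting at time $\tau_0+1$, by

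$$a_v(\tau_0+\Delta+j-\delta_v)=e_v^j-\alpha_v\qquad(j=1,\ldots,n),$$

with all other entries zero. By (1), $y$ reaches $y^*(b,\alpha)$ at time $\tau_0+\Delta+n$, and stays there for the rest of the block. At the last $D+1$ times in the block, the command is zero and $o$ is constant, whatever $\gamma$ is.

We remove the need for this knowledge by the concatenation argument familiar from synchronizing sequences for automata. List the finitely many triples $(b,\alpha,y)$ with $b$ good. Start the script with $D+1$ zeros. For each triple in turn, find the state to which the script built so far leads from $y$, given $b$ and $\alpha$ and supposing all earlier commands zero. Then append a block for that state.

Call the result $A_0,\ldots,A_{K-1}$. It ends with at least $D+1$ zeros. If the commands repeat this script periodically, each sufficiently late period begins in the situation of one of the listed triples. So, for good $b$, each such period contains $D+1$ consecutive times at which the command is zero and $o$ is constant.

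*The controller.* It has *running* states $(i,o,n)$, with $i$ an integer modulo $K$, $o\in O$ and $0\le n<D$. The class of such a state is $A_i$. It also has a *resting* state $[o]$, of class $0$, for each $o\in O$. Call a step *quiet* if the current state has class $0$ and the new observation, $o'$, equals the stored one, $o$. The rules are as follows.

1) On a quiet step, $(i,o,n)$ moves to $(i+1,o,n+1)$, or to $[o]$ if $n+1=D$. On any other step, it moves to $(i+1,o',0)$.

2) On a quiet step, $[o]$ stays where it is. On any other step, it moves to $(0,o',0)$.

Add one *entry* state in each class, which moves to $(0,o',0)$. Let $M$ be the number of states defined so far, and place these states in $C$ according to their classes. For each observation, every difference of classes occurs at most $M$ times among them. Send each remaining point of $C$ to an entry state, choosing the classes of these entry states to bring every count up to exactly $M$. This gives (T2).

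Under a constant observation $o$, every state leads to $[o]$, because the script contains $D$ consecutive zeros. Since $[o]$ is fixed, (T1) holds as well.

*Uniqueness.* In any solution, $q=T(o,q)$, so the command is zero and $e=\alpha$. If $L$ was uniquely solvable in $b$, this determines $y$. The value of $y$ determines $o$, then $q=[o]$, and then all the other registers. The values so determined do satisfy all the equations.

*Convergence.* Let $b$ be good. From time 2 onwards, the controller is running or resting. It cannot be running at all late times, since the commands would then repeat the script, which produces $D$ consecutive quiet steps. So it is resting at some time $\tau_1>D+\Delta+2$.

By the rules, the $D$ steps ending at $\tau_1$ were quiet. Hence the command is zero and $o$ is constant from time $\tau_1-D$ to time $\tau_1$. By (1), $y$ is constant from $\tau_1-D$ to $\tau_1-\Delta$, and $e=\alpha$ from $\tau_1-\Delta-1$ to $\tau_1+1$. The sweep at time $\tau_1-\Delta$ thus uses disturbances $\alpha$ and leaves $y$ unchanged, so $y=y^*(b,\alpha)$.

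This value of $y$ persists through time $\tau_1+1$. By (1), $o$ is unchanged, so the controller is still resting at that time. By induction, it rests for ever, and $y$ remains $y^*(b,\alpha)$. The other registers then settle along their walks, and the network is at its solution.

*Other loops.* Let $L'$ be a loop that does not contain $L$, and hold the nodes outside it fixed. Every command wire passes through a fixed node. As in Lemma 2, the $e_v$ for $v\in L\cap L'$ are determined by the context and the disturbances, both in a solution and after finitely many sweeps of $L'$. The $y_v$ then obey the old equations, and once they are determined, so are the observation wires.

If some $v_j$ lies outside $L'$, the memory registers are determined in succession, starting from $v_j$. Otherwise, let $\ell\ge1$ be the number of arrows of the cycle that go backwards in the ordering of $L'$. Once $o$ is constant, we eventually have $q(\tau)=T(o,q(\tau-\ell))$. By (T1), $q$ then reaches $[o]$, which is the only value it can have in a solution. In both cases, the remaining registers follow. So $L'$ is spared. ∎

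The theorem for rational tables now follows. List the loops in order of size, smallest first, and for each one apply Lemma 2 and then Lemma 3. These give the loop the required properties. No loop contains one that comes later in the list, so all subsequent refinements spare it. Note that nodes on no cycle receive no registers.

Now let the tables be real. The subspace $H_v$ satisfies the rational equations saying that each conditional distribution sums to one, and that the zero entries of $k_v$ vanish. Rational points are dense in $H_v$. Taking a small rational simplex in $H_v$ around $k_v$, we can write $k_v=\sum_j p_{v,j}\,k_v^j$, where the $p_{v,j}$ are positive and sum to one, and the $k_v^j$ are rational tables in $H_v$ with the same zeros as $k_v$.

Give each $v$ a new parent, $J_v$, which is uniform, has no parents and no other children, and selects the table $k_v^{J_v}$. The enlarged graph has the same loops. Wherever the original tables are balanced, the new ones have $N_L=1$ for all values of the $J_v$. Wherever the original tables are accessible, so are the new ones. Apply the rational case, and then make $J_v$ part of the disturbance at $v$, with probabilities $p_{v,j}$. Unique solvability and convergence held for all values of the $J_v$, so they are unaffected. The table at $v$ becomes $k_v/|\mathcal W_v|$. This completes the proof of the theorem. ∎

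The theorem has several limits. It shows that some well-behaved network has the given tables, and so does not check a particular set of equations. It does not preserve the counterfactuals of a network from which the tables were taken. The sets $\mathcal W_v$ that it constructs are very large, and the second example shows that no bound in terms of the graph and the numbers of states is possible. Convergence is proved for sequential updates in the chosen orderings, and I do not know whether it can also be had for simultaneous updates.

Within these limits, the theorem restores the correspondence between tables and equations that feedback had broken. For positive rational tables, the dynamical condition implies nothing that survives the splitting of states, beyond the equations $N_S(b)=1$. For a single cycle, these say only that a product of matrices has trace one. A modeller who checks these sums can regard the product of the tables as the equilibrium of a causal system with independent disturbances, without writing down its equations or examining its dynamics.
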